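# A Square-Root Barrier for the Subsampling-Based Modified Bayesian Information Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SM-BIC of Deng, Huang, Chang and Zhang selects the number of communities in an $N$-node network from $n\ll N$ columns of its adjacency matrix. Its penalty charges only for the labels of the $n$ sampled nodes. We ask what this penalty does in the spectral algorithm that implements the criterion. If there is one community, a spurious split gains asymptotically at least $\frac{\pi+2}{\pi^2}\frac Nn\chi^2_1$ in log-likelihood. At polylogarithmic sampled degree, the algorithm therefore reports nonexistent communities for all $n$ from $\mathrm{polylog}\,N$ to $\sqrt N/\mathrm{polylog}\,N$. If there are two or more communities, the algorithm is consistent with no penalty at all. The main tool is a decoupling theorem: almost up to $n=\sqrt N$, every summary of the Gram matrix with roughly $n$ bits is asymptotically independent of the graph on the sampled nodes. The exponent $1/2$ in that theorem is optimal.

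## 1 Introduction

Most algorithms for community detection take the number of communities $K_0$ as an input. A common way to estimate it is to run spectral clustering for each candidate $K$ and score the resulting labels. For $K>K_0$ these labels are computed partly from noise eigenvectors, and little is known about them.

Existing theory avoids the difficulty in three ways. Penalized likelihood methods bound the gain over all labelings at once [1, 2]; see [3, 4] for recent refinements. Other methods replace the over-fitted clustering by a binary split [5], or stop before reaching it [6]. Cross-validation methods prove only that $K_0$ is not underestimated [7, 8, 9], unless a penalty is added [10]. Chen and Lei [7, Remark 1] identify the over-fitted labels as the obstacle. They note that a fitted cluster may either mix true communities or lie inside one, and they do not determine which happens.

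For large networks, Deng, Huang, Chang and Zhang [11] sample $n$ nodes and keep the node pairs that meet the sample. Their SM-BIC replaces the usual label penalty $N\log K$ by $n\log K$. They state that it is consistent once $n=\Omega(\log N/\rho)$, where $\rho$ is the edge density. Their argument bounds the gain over a whole class of labelings, and Proposition 1 below shows that this bound is incorrect. Yet their algorithm performs very well in simulations. This raises the question of what penalty the algorithm really needs.

We obtain three results. First, for $K_0=1$ it needs a penalty of order at least $N/n$, which grows as the sample shrinks. The SM-BIC penalty is thus too small almost up to $n=\sqrt N$. The simulations in [11] could not reveal this, since they all have $K_0\ge2$ and $n\ge\sqrt N\log N$. Second, we prove the decoupling theorem behind this bound. It uses no eigenvalue gap and no continuity of the clustering rule. Third, for $K_0\ge2$ we show that over-fitted spectral clustering of the subsample mixes true communities, so that no penalty is needed.

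Section 2 describes the criterion and the algorithm. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendices.

## 2 The criterion and its spectral implementation

### 2.1 Preliminaries

Let $A$ be a symmetric $N\times N$ matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(B^*_{g^*_ig^*_j})$ for $i<j$, where $g^*\in[K_0]^N$. Let $\mathcal S$ be an independent uniform sample of $n$ nodes. We observe the $N\times n$ matrix $Y=A^{\mathcal S}$ of the columns in $\mathcal S$. The rows of $Y$ indexed by $\mathcal S$ form the adjacency matrix $W$ of the graph on the sampled nodes. We write $Q=Y^\top Y$.

Let $E$ be the set of node pairs that meet $\mathcal S$, and let $M=|E|$. For $g\in[K]^N$ and symmetric $B$, put
$$L(g,B)=\sum_{\{i,j\}\in E}\big\{A_{ij}\log B_{g_ig_j}+(1-A_{ij})\log(1-B_{g_ig_j})\big\}.$$
Let $L(g)=\sup_BL(g,B)$ and $L^*=L(g^*,B^*)$. The SM-BIC penalty is
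$$\mathrm{pen}(K)=n\log K+\tfrac14K(K+1)\log M .$$

### 2.2 The maximized criterion

The theory in [11] concerns the maximum of $L(g)$ over the set $\mathcal C(A^{\mathcal S},K)$. In this set the sampled nodes have arbitrary labels, and every other node takes the most frequent label among its sampled neighbors.

**Proposition 1 (Over-fitting by voting).** *Suppose the communities have equal sizes, $B^*_{aa}=\rho\to0$, and $B^*_{ab}=\beta\rho$ for $a\ne b$, with fixed $\beta<1/2$. If $n=o(N)$ and $n\rho/\log N\to\infty$, then*
$$\max_{g\in\mathcal C(A^{\mathcal S},K_0+1)}L(g)-L^*\ \ge\ \frac{N}{\pi K_0}-o_P(N).$$

The proof is in Appendix C.3. Since $\mathrm{pen}(K)=o(N)$, this contradicts Theorem 3 and Corollary 1 of [11]. Any guarantee for the algorithm must therefore use the particular labels that it computes.

### 2.3 The algorithm

Algorithm 1 of [11] applies $K$-means to the rows of the matrix $U$ of the $K$ leading left singular vectors of $Y$. We take the output $\hat g_K$ to be a global minimizer of the $K$-means objective. With $\hat L_K=L(\hat g_K)$, the estimator is
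$$\hat K=\operatorname*{argmax}_{1\le K\le K_{\max}}\{\hat L_K-\mathrm{pen}(K)\},$$
where $K_{\max}\ge\max(2,K_0)$ is fixed.

## 3 Theoretical properties

### 3.1 Basic assumptions

Write $d=n\rho$ for the order of the sampled degree.

- **(A1)** (Connectivity) $B^*=\rho\tilde B$ with $\rho\to0$, where $\tilde B$ is fixed, invertible and has positive entries. If $K_0=1$, then $\tilde B=1$.
- **(A2)** (Balance) The proportion of nodes in community $a$ tends to $\alpha_a>0$.
- **(A3)** (Subsample size) $d/\log N\to\infty$ and $nd^4=o(N)$.

The case of main interest is polylogarithmic $d$, just above the size $d\asymp\log N$ recommended in [11].

### 3.2 Behavior of the algorithm

**Case 1: One community.**

**Theorem 1 (Square-root barrier).** *Let $K_0=1$, $d/\log N\to\infty$ and*
$$d^5\le n\le\sqrt N/d^5.\tag{3.1}$$
*There are random variables $G_N$, converging in law to $\mathcal N(0,1)$, such that*
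$$\frac nN\,(\hat L_2-\hat L_1)\ \ge\ \frac{\pi+2}{\pi^2}\,G_N^2-o_P(1).$$
*Hence $\mathbb P(\hat K=1)\to0$ for the SM-BIC penalty, and for every other penalty of size $o(N/n)$.*

The proof is in Appendix C.1. For $d=\log^2N$, the theorem covers $\log^{10}N\le n\le\sqrt N/\log^{10}N$.

The source of the gain is as follows. The rows of $Y$ are split along a noise direction $v\in\mathbb R^n$. The sampled nodes receive their labels from their own rows, so these labels have a chance correlation of order $n^{-1/2}$ with $v$. All $N$ rows profit from this one correlation.

The difficulty is that $v$ depends on $W$, and the labels are discontinuous in $v$. The next theorem removes this dependence.

**Theorem 2 (Decoupling).** *Make the assumptions of Theorem 1. Let $\Phi$ be any function on $n\times n$ Gram matrices that takes $\exp\{O(nd\log N)\}$ values. Then the total variation distance between the law of $(\Phi(Q),W)$ and the product of its marginals tends to zero.*

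The proof is in Appendix B. If all rows of $Y$ were independent, this would follow from superadditivity of mutual information, a standard tool in adaptive data analysis (cf. [12]). That argument does not apply to the symmetric block $W$.

The exponent $1/2$ in Theorem 2 cannot be raised. Take $\Phi(Q)=\operatorname{diag}Q$, and let $|W_j|$ be the degree of $j$ in $W$. The statistic $\sum_j(Q_{jj}-\mathbb EQ_{jj})(|W_j|-\mathbb E|W_j|)$ has mean $(1+o(1))nd$ under the joint law and mean zero under the product law. Its variance is $O(Nd^2)$ under both. It therefore separates the two laws when $n/\sqrt N\to\infty$.

**Case 2: Several communities.**

**Theorem 3 (Over-fitting lowers the likelihood).** *Assume (A1)–(A3) and $K_0\ge2$, and fix $K\ne K_0$. There is $c>0$ such that the following holds with probability tending to one. Some cluster of $\hat g_K$ contains at least $cN$ nodes from each of two true communities, and*
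$$\hat L_K\le\hat L_{K_0}-c\rho M .$$

**Corollary 1 (Consistency).** *Assume (A1)–(A3). If $K_0\ge2$, then $\hat K$ is consistent for every penalty of size $o(\rho M)$, including zero and the SM-BIC penalty. A penalty $a_NK$ with $N\ll a_N\ll\rho M$ is consistent for every $K_0\ge1$.*

Both are proved in Appendix C.2. The mixing comes from Gaussian tails, so $c$ can be very small. The corollary is not advice to drop the penalty at moderate $N$.

## 4 Concluding remarks

Asymptotically, the SM-BIC penalty matters only when the network has a single community. In that case it is too small throughout the range (3.1). The larger penalty of Corollary 1 repairs this at no computational cost.

Two questions remain. First, Theorem 1 is a lower bound. We expect it to be an asymptotic equality, and we expect the SM-BIC to prefer $K=1$ to $K=2$ when $\sqrt N\ll n\ll N$, but we have proved neither. Second, our arguments do not cover local minima of $K$-means or degree-corrected models.

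## Appendix A. Necessary notations and lemmas

### A.1 Notations and cited results

We condition on $\mathcal S$, and may assume that its community proportions tend to $\alpha_a$. Put $s=\sqrt{n/N}$ and $\kappa=\rho\sqrt{Nn}$. Then $\kappa s=d$ and $\kappa^2=N\rho d$, and (A3) gives $sd^2\to0$.

Let $P=(B^*_{g^*_ig^*_j})_{i\in[N],j\in\mathcal S}$ and $\Xi=Y-P$, and let $\Xi_{\mathcal S}$ consist of the rows of $\Xi$ in $\mathcal S$. Let $D$ be the diagonal matrix with entries $D_j=\sum_{i\notin\mathcal S}P_{ij}(1-P_{ij})$. These depend only on the community of $j$. Let $\Pi$ and $\tilde\Pi$ be the projections of $\mathbb R^N$ and $\mathbb R^n$ onto the vectors that are constant on communities. The eigenvalues of $Q$ are $\lambda_1\ge\lambda_2\ge\cdots$, with unit eigenvectors $v_l$. Rows such as $Y_i$ and $W_j$ are written as column vectors.

We use the following published results.

**(F1)** [13, Corollary 3.6] Let $X$ be $p_1\times p_2$, with independent centered Bernoulli entries whose parameters are at most $\theta$. If $\theta\ge C\log(p_1\wedge p_2)/p_1$, then $\mathbb E\|XX^\top-\mathbb EXX^\top\|\le C(\sqrt{p_1p_2}+p_1)\theta$.

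**(F2)** (Talagrand's inequality [14]) Let $Z=\|\sum X_i\|$ for independent centered Euclidean vectors with $\|X_i\|\le b$, and let $\sigma^2=\|\sum\operatorname{Cov}X_i\|$. With probability at least $1-2e^{-t}$, we have $|Z-\mathbb EZ|\le C\sqrt{t(\sigma^2+b\,\mathbb EZ)}+Cbt$.

**(F3)** [15] Let $q\ge2$ and let $X_1,\dots,X_r$ be i.i.d. and centered. If they are real, then $\|\sum X_i\|_{L^q}\le C(\sqrt{qr}\,\|X_1\|_{L^2}+qr^{1/q}\|X_1\|_{L^q})$. If they take values in $\ell^q$, then $\mathbb E\|\sum X_i\|_q^2\le qr\,\mathbb E\|X_1\|_q^2$.

**(F4)** (Finner's inequality [16]) Each edge of $W$ occurs in two rows, so $\mathbb E\exp\sum_jf_j(W_j)\le\prod_j\{\mathbb Ee^{2f_j(W_j)}\}^{1/2}$. Hence $\operatorname{Var}\sum f_j\le2\sum\operatorname{Var}f_j$, and Bernstein's inequality holds for such sums up to constants.

**(F5)** [17] A family of $r\ge q$ real polynomials of bounded degree in $q$ variables has at most $(Cr/q)^q$ sign patterns.

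### A.2 Useful lemmas

Assume (A1)–(A3), and fix $K>K_0$. For $J\subset\mathcal S$, the minor $Y^J$ is obtained by deleting the rows and columns in $J$.

**Lemma 1 (Spectrum).** *For each $\epsilon>0$ there are constants $c,C$ such that, with probability at least $1-\epsilon$ for large $N$, the following hold for $Y$ and for all minors with $|J|\le2\log_2N$.*

*(a) Each row has at most $Cd$ ones, and column $j$ of $\Xi$ has squared norm $D_j+o(\kappa)$. Also $\|\Xi_{\mathcal S}\|^2\le Cd\log N$ and $\|\Pi\Xi\|\le C\sqrt d$. The matrix $Q_0=Q-Y^\top\Pi Y=\Xi^\top(I-\Pi)\Xi$ satisfies $\|Q_0-D\|\le C\kappa$.*

*(b) $\Pi Y\tilde\Pi$ has $K_0$ singular values that are at least $c\kappa$, and $\lambda_{K_0}\ge c\kappa^2$. For $l>K_0$ we have $\lambda_l\asymp N\rho$. For $K_0<l\le K$ we have $|\lambda_l-\max_jD_j|\le C\kappa$.*

*(c) The matrix $V=(v_l)_{l>K_0}$ satisfies $\|\Pi YV\|\le C$ and $\|\tilde\Pi V\|\le C\sqrt d/\kappa$.*

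*Proof.* For $Y$, part (a) follows from the scalar and matrix Bernstein inequalities, from $\mathbb E\|\Pi\Xi\|_F^2\le Cd$, and from (F1) applied to the unsampled rows. These bounds pass to submatrices, and deleting $|J|$ rows changes each normalized community sum of rows by $O(|J|\sqrt{d/N})$.

For (b), note that $\Pi Y=P+\Pi\Xi$, and that $P=\Pi P\tilde\Pi$ has $K_0$ singular values of order $\kappa$. The other claims follow by interlacing, since $Q-Q_0$ is positive semidefinite of rank $K_0$.

For (c), put $x=\|\Pi YV\|$ and $y=\|\tilde\Pi V\|$. From $PV=\Pi YV-\Pi\Xi V$ we get $c\kappa y\le x+C\sqrt d$. Apply $\tilde\Pi$ to the eigenvalue equation for $V$. Since $D$ commutes with $\tilde\Pi$, this gives $c\kappa x\le CN\rho y+C\kappa$. Thus $x\le C+C(x+\sqrt d)/d$, which proves (c). ∎

The next proof adapts the Schur complement and bootstrap method of local laws [18, 19] to the edge of a very tall sparse matrix.

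**Lemma 2 (Delocalization).** *For $K_0<k\le K$, we have $\|v_k\|_\infty^2=o_P(\rho)$.*

*Proof.* Work on the event of Lemma 1, and choose scales $\log N\ll n\eta_{K_0+1}\ll\dots\ll n\eta_K\ll d$. We claim that, for a constant $\Lambda\ge1$ and with high probability,
$$\max_x\sum_{l\ge k}\frac{\kappa\,v^J_l(x)^2}{|\lambda_k^J+\mathrm i\kappa\eta-\lambda^J_l|}\le\Lambda\qquad\text{whenever }\eta=2^r\eta_k,\quad |J|\le r+K-k,\tag{A.1}$$
for integers $r\ge0$. The term $l=k$ gives $\|v^J_k\|_\infty^2\le\Lambda\eta$, so the case $r=0$ proves the lemma.

The claim is trivial for $\eta\ge1$. We use upward induction on $k$ and downward induction on $r$. Let $\eta<1$, so that $r\le\log_2N$. Drop the superscript $J$, and put $z=\lambda_k+\mathrm i\kappa\eta$ and $R=(z-Q)^{-1}$. Let $|R|$ be the absolute value of $R$ in the spectral sense. Primes refer to the further deletion of a node $j\in\mathcal S$, with the same $z$. The constants $c,C$ below do not depend on $\Lambda$.

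*Step 1: Consequences of the induction.* By Lemma 1(b) and the cases $l<k$ of (A.1), the indices $l<k$ contribute $o(1)$ to $\kappa|R|_{xx}$ and to $\kappa|R'|_{xx}$. Since $\lambda'_k\le\lambda_k$, the case $r+1$ gives $\kappa|R'|_{xx}\le3\Lambda$. Hence every $0$–$1$ vector $a$ with at most $Cd$ ones satisfies
$$a^\top|R'|a\le C\Lambda d^2/\kappa=o(1).\tag{A.2}$$
The numbers $(z-\lambda_l)^{-1}$ with $l\ge k$ lie in one quadrant, so
$$\kappa|R_{xx}|\ge\kappa|R|_{xx}/2-o(1).\tag{A.3}$$

*Step 2: The Schur complement.* Let $y$ and $a$ be column $j$ and row $j$ of $Y$, without their common zero entry. Then
$$\frac1{R_{jj}}=z-y^\top(I+Y'R'Y'^\top)y-\frac{(a^\top R'Y'^\top y)^2}{1-a^\top R'a}.\tag{A.4}$$
Write $y=p+\xi$ with $p=\mathbb Ey$. The vector $\xi$ is independent of $Y'$, and $\|p\|\le C\kappa/\sqrt n$. Split $Y'R'Y'^\top=T_0+T$ according to $l\le K_0$ and $l>K_0$. Then $T_0$ has rank $K_0$ and norm at most $2$.

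Any matrix $0\preceq H\preceq|T|/\kappa$ satisfies
$$H_{ii}\le C\Lambda s^2,\qquad\rho\|H\|\le C/(n\eta),\qquad\rho\operatorname{tr}H\le C\Lambda,$$
where the first bound is (A.2). Put $t=C(r+1)\log N$, so that $ts\to0$ and $t/(n\eta)\to0$ uniformly in $r$. By (F2) applied to $\|H^{1/2}\xi\|$, we have $\xi^\top H\xi=\mathbb E(\xi^\top H\xi\mid Y')+o(1)$ outside probability $2e^{-t}$. Splitting the real and imaginary parts of $T$ by sign gives
$$\xi^\top T\xi=\sum_i\operatorname{Var}(\xi_i)T_{ii}+o(\kappa),\qquad\xi^\top|T|\xi\le C\Lambda\kappa .$$
Hoeffding's inequality likewise gives $|\xi^\top T_0\xi|\le Ct$ and $|\xi^\top(I+T_0)p|\le C\sqrt t\,\|p\|$. Both bounds are $o(\kappa)$.

The point $z$ depends on $\xi$. We therefore apply these estimates on a grid of $N^{C}$ values of $\operatorname{Re}z$, at each grid point where $Y'$ satisfies the bounds just used, and extend by continuity. The choice of $t$ allows a union bound over the grid and over $(J,j)$.

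Lemma 1(c) gives $p^\top|T|p\le C\kappa/(n\eta)=o(\kappa)$. By Cauchy–Schwarz, $\xi^\top Tp=o(\kappa)$. The last term of (A.4) is at most
$$C(a^\top|R'|a)(y^\top|T|y)+C\|a\|^2\|y\|^2/\kappa^2=o(\kappa).$$

It remains to treat the term quadratic in $p$. Let $e$ be the uniform probability vector on the sampled community of $j$ in the minor, so that $P'e=p$. By Lemma 1, $p=\Pi'Y'f$ for some $f$ with $\|f-e\|\le C\sqrt d\,\|e\|/\kappa$. Then $Y'^\top p=(Q'-Q_0')f$, and so
$$p^\top(I+Y'R'Y'^\top)p=f^\top(z-Q'_0)R'Y'^\top p .$$
By Lemma 1, $\|(z-Q_0')f\|\le C(|z-D_j|+\kappa)/\sqrt n$ and $\|R'Y'^\top p\|\le C/(\eta\sqrt n)$. This term is therefore $o(|z-D_j|+\kappa)$.

Finally, $I+YRY^\top=z(z-YY^\top)^{-1}$. So $T$, padded with zeros, differs from its analogue for $Y$ by a matrix of bounded rank and of norm at most $CN\rho/(\kappa\eta)$. Replacing $T$ by that analogue changes $\sum_i\operatorname{Var}(\xi_i)T_{ii}$ by $O(\kappa/(n\eta))$. Altogether,
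$$\frac1{R_{jj}}=(z-D_j)(1+o(1))-\sigma_j+o(\kappa),\qquad\sigma_j=\frac{\kappa^2}n\sum_{l>K_0}\frac{\omega_{jl}}{z-\lambda_l}.\tag{A.5}$$
Here $\omega_{jl}=n\kappa^{-2}\sum_iP_{ij}(1-P_{ij})(Yv_l)_i^2\asymp1$ depends on $j$ only through its community.

*Step 3: Closing the induction.* Put $\Gamma=\kappa\operatorname{tr}|R|/n$. As in (A.3), we have $c\Gamma-o(1)\le|\sigma_j|/\kappa\le C\Gamma$.

Take a community with the largest $D_j$. Among the vectors supported on it, those annihilated by $\Pi Y$ have codimension at most $K_0$. Each such unit vector $f$ satisfies $\|(z-Q)f\|\le C\kappa$, and so $f^\top|R|f\ge c/\kappa$ by Jensen's inequality. Thus some $j$ in this community has $\kappa|R|_{jj}\ge c$. Now (A.3) and (A.5) give $|\sigma_j|\le C\kappa$, and hence $\Gamma\le C$.

It follows that $|\sigma_j|\le C\kappa$ for all $j$, and that every community contains a node with $|R_{jj}|\le C/\kappa$. If $|z-D_j|/\kappa$ exceeds a large constant, then (A.5) gives $|R_{jj}|\le1/\kappa$. Otherwise (A.5) shows that $1/R_{jj}$ is constant on the community of $j$ up to $o(\kappa)$. So $|R_{jj}|\le C/\kappa$ for all $j$, and (A.3) proves (A.1) if $\Lambda$ is large enough. ∎

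**Lemma 3 (Limit of the embedding).** *Let $\mathcal M$ be the compact family of laws $\sum_a\alpha_a\,\delta_a\otimes\delta_{c_a}\otimes\mathcal N(0,\Sigma_a)$ on $[K_0]\times\mathbb R^{K_0}\times\mathbb R^{K-K_0}$ such that*
$$\sum_a\alpha_ac_ac_a^\top=I,\qquad\sum_a\alpha_a\Sigma_a=I,\qquad\Sigma_a\succeq cI .$$
*For a suitable $c>0$, the quadratic Wasserstein distance from the empirical law of $(g_i^*,\sqrt NU_i)$ to $\mathcal M$ tends to zero in probability. Moreover, $\hat g_{K_0}$ misclassifies $o_P(N)$ nodes and $o_P(n)$ sampled nodes.*

*Proof.* The $k$th coordinate of $\sqrt NU_i$ is $\sqrt{N/\lambda_k}\,(P_i+\Xi_i)^\top v_k$. For $k\le K_0$, the first summand defines $c_{g_i^*}$. The second has mean square $O_P(1/d)$ over $[N]$ and $O_P(\log N/d)$ over $\mathcal S$. Orthonormality gives $\sum\alpha_ac_ac_a^\top\to I$, so the $c_a$ stay separated. The optimal $K_0$-means centers therefore approach the $c_a$, which proves the last claim.

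For $k>K_0$, the first summand is $O_P(s)$ by Lemma 1(c). Within a community, the unsampled rows are i.i.d. By symmetrization and contraction, the average of $\exp(\mathrm i\,\Xi_i^\top v/\sqrt\rho)$ over these rows is within $O_P(s)$ of its expectation, uniformly over $\|v\|\le C$. By Lemma 2 and Lyapunov's theorem, the limit is Gaussian. Its covariance $\Sigma_a$ is approximated by the matrix with entries $N(\lambda_k\lambda_l)^{-1/2}\sum_jB^*_{ag_j^*}v_k(j)v_l(j)$, so $\Sigma_a\succeq cI$.

Lemma 1 gives $v_k^\top Dv_l=\lambda_k\mathbf 1\{k=l\}+O_P(\kappa)$, so $\sum\alpha_a\Sigma_a=I$. The second moments thus converge too, which upgrades weak convergence to Wasserstein convergence. ∎

## Appendix B. Proof of Theorem 2

Let $\mu=\mathrm{Bernoulli}(\rho)^{\otimes n}$. We identify a measure on rows $a$ with its image under $a\mapsto aa^\top$. Products of measures denote convolutions, and $\Phi_*$ denotes the image under $\Phi$. Given $W$, the law of $Q$ is
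$$\mu^{N-n}\prod_{j=1}^n\delta_{W_j}=\sum_{k=0}^n\nu_k,\qquad\nu_k=\mu^{N-k}\sum_{|J|=k}\prod_{j\in J}(\delta_{W_j}-\mu).$$
The term $\nu_0$ does not depend on $W$. It suffices to show that $\sum_{k\ge1}\|\Phi_*\nu_k\|_1\to0$ in probability.

### B.1 Independent rows

The following lemma is an analogue of the level-$k$ inequality of Boolean analysis [20].

**Lemma 4.** *Let $N_*\le N$, and let $\Phi$ take at most $e^H$ values on Gram matrices of $N_*$ rows. Let $\hat\mu_1,\dots,\hat\mu_k$ be the empirical measures of independent samples of size $b$ from $\mu$. If $k\log N\le H\le N_*/b$, then*
$$\mathbb E\Big\|\Phi_*\Big\{\mu^{N_*-k}\prod_{g=1}^k(\hat\mu_g-\mu)\Big\}\Big\|_1^2\le\Big(\frac{CH}{bN_*}\Big)^{k}.$$

*Proof.* Put $q=H/k$, $p=q/(q-1)$ and $N_0=\lfloor N_*/k\rfloor$. For a function $f$ of independent rows $x_1,\dots,x_{N_0}$, define
$$f_1(a)=\frac1{N_0}\sum_i\{\mathbb E(f\mid x_i=a)-\mathbb Ef\},\qquad\mathsf Af(a_1,\dots,a_b)=\frac1b\sum_jf_1(a_j).$$
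We claim that $\mathsf A$ has norm at most $C\sqrt{q/(bN_0)}$ on $L^2(\ell^p)$. The Efron–Stein inequality for $\|\mathsf Af\|_p$ gives
$$\|\mathsf Af\|_{L^2(\ell^p)}\le\|\mathsf Af\|_{L^p(\ell^p)}+2b^{-1/2}\|f_1\|_{L^2(\ell^p)} .$$
The adjoint of $f\mapsto f_1$ is $h\mapsto N_0^{-1}\sum_i\{h(x_i)-\mathbb Eh\}$. By (F3) its norm on $L^2(\ell^q)$ is at most $C\sqrt{q/N_0}$, which bounds the second term.

For the first term it suffices to treat scalar functions. We have $\mathsf A^*\psi=N_0^{-1}\sum_ih(x_i)$, where $h=b^{-1}\sum_j\{\mathbb E(\psi\mid a_j=\cdot)-\mathbb E\psi\}$. Orthogonality gives $\|h\|_{L^2}\le b^{-1/2}\|\psi\|_{L^2}$, and also $\|h\|_{L^q}\le2\|\psi\|_{L^q}$. Since $N_0^{1/q}\le e$ and $qb\le2N_0$, (F3) bounds $\mathsf A^*$ on $L^q$ by $C\sqrt{q/(bN_0)}$. This proves the claim.

Regard $\delta_{\Phi}$ as an $\ell^p$-valued function of $N_*$ rows; its norm is one. Apply $\mathsf A$ in each of $k$ disjoint blocks of $N_0$ rows, and average over the remaining rows. By symmetry the result is the signed measure in the lemma. By Fubini's theorem the operator norms multiply. Finally, $\|\cdot\|_1\le e^{H/q}\|\cdot\|_p=e^k\|\cdot\|_p$. ∎

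### B.2 Rows with hidden indices

Put $m=\lfloor n/d^3\rfloor$. Call a graph *$k$-sparse* if, for every $r$, each set of $r$ vertices spans at most $r+k$ edges. The symmetry of $W$ is hard to see from $m$ rows whose indices are hidden.

**Lemma 5.** *Let $k\ge1$, and let $J:[m']\to[n]$ be an independent uniform injection, where $m'\le m$. Restrict the law of $(W_{J(1)},\dots,W_{J(m')})$ to the event that $J([m'])$ induces a $k$-sparse graph. Its density with respect to $\mu^{\otimes m'}$ has second moment at most $(Ck)^k$.*

*Proof.* Let $\varpi$ be the Bernoulli$(\rho)$ mass function, and put $\chi(x,y)=\mathbf 1\{x=y\}/\varpi(x)$. Given $J$, the density at $z\in\{0,1\}^{m'\times n}$ is at most
$$(1-\rho)^{-m}\prod_{i<i'}\chi(z_{iJ(i')},z_{i'J(i)}),$$
times the indicator of sparsity. The prefactor is bounded. We integrate the product of two such densities, for independent $J$ and $J'$.

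*Step 1: Reduction to counting.* Each of $J$ and $J'$ defines a matching on the entries of $z$, and the union of the two matchings consists of paths and cycles. Let $I$ be the largest set with $J(I)=J'(I)$. Put $r=|I|$, and write $J'=J\sigma$ on $I$.

The block $I\times J(I)$ is closed under both matchings. It contains every cycle, because both $J$ and $J'$ map the row indices of a cycle onto its column indices. Keep the sparsity condition only for $J$, and only inside $I$. Each path outside the block then integrates to one.

Inside the block, each admissible configuration contributes at most one. Indeed, an entry $x$ has probability $\varpi(x)$ and receives at most two factors $\varpi(x)^{-1/2}$. With $y_{ii'}=z_{iJ(i')}$, an admissible configuration is a symmetric $0$–$1$ matrix $y$ on $I$ whose graph is $k$-sparse. It is constant on the orbits of $(i,i')\mapsto(\sigma i,\sigma^{-1}i')$.

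*Step 2: Counting.* Suppose that $\sigma$ has $u$ cycles. There are $r$ orbits within cycles, giving at most $2^r$ choices. Between cycles of lengths $\ell$ and $\ell'$ there are $\gcd(\ell,\ell')$ orbits, each with $\operatorname{lcm}(\ell,\ell')$ edges.

Let $I_t$ be the union of the cycles of length at most $1/t$, and let $e(I_t)$ be the number of edges it spans. The number of occupied orbits between cycles is at most
$$\sum_{\text{edges}}\frac1{\max(\ell,\ell')}=\int_0^1e(I_t)\,dt\le\int_0^1(|I_t|+k)\,dt=u+k .$$
The multiset of their pairs of cycles can be chosen in at most $\binom{u^2+u+k}{u+k}\le\{e(u+1)\}^{u+k}$ ways. The orbits can then be chosen in at most $\prod\gcd\le\prod2^{\operatorname{lcm}}\le2^{r+k}$ ways.

The proportion of permutations with $u$ cycles is the coefficient of $x^r$ in $\{-\log(1-x)\}^u/u!$. Taking $x=1/2$ bounds it by $2^r/u!$. Hence the average count over $\sigma$ is at most $C^{r+k}(r+1)^k$.

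For given $I$ and $\sigma$, the event that $J'=J\sigma$ on $I$ has probability $(n-r)!/n!$. The second moment is therefore at most
$$C\sum_{r\ge0}(m/n)^rC^{r+k}(r+1)^k\le(Ck)^k,$$
since $(r+1)^k\le k!\,e^{r+1}$ and $m/n\to0$. ∎

### B.3 Summing the expansion

*Step 1: The orders $k\le m$.* Let $\mathcal T$ be the event that every set of $r\le m$ vertices of $W$ spans at most $2r$ edges. Then $\mathbb P(\mathcal T^c)\le\sum_{1\le r\le m}(Crn\rho^2)^r=O(1/d)$.

Put $b=\lfloor m/k\rfloor$. Draw $bk$ rows of $W$ without replacement, and divide them into $k$ groups of size $b$, with empirical measures $\hat\mu_g$. Expanding the product shows that
$$\nu_k=\binom nk\,\mathbb E\Big\{\mu^{N-k}\prod_{g=1}^k(\hat\mu_g-\mu)\,\Big|\,W\Big\}.\tag{B.1}$$
On $\mathcal T$, a set that violates $k$-sparsity has more than $k$ vertices. So the probability that $\mathcal T$ holds and the drawn nodes are not $k$-sparse is at most
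$$\sum_{r\ge k}(em/r)^r(er\rho/2)^{r+k}\le(Ckm\rho^2)^k .$$
On this event, bound the norm of the measure inside (B.1) by $2^k$. On the sparse event, use Cauchy–Schwarz with Lemma 5 and Lemma 4, taking $N_*=N$ and $H=Cnd\log N$. This gives
$$\mathbb E\,\mathbf 1_{\mathcal T}\|\Phi_*\nu_k\|_1\le\Big(\frac{en}k\Big)^k\Big\{\Big(\frac{Ck^2H}{mN}\Big)^{k/2}+(Ckm\rho^2)^k\Big\}\le\Big(\frac{Cn^2d^4\log N}N\Big)^{k/2}+\Big(\frac Cd\Big)^k .$$
By (3.1), the sum over $1\le k\le m$ tends to zero.

*Step 2: The orders $k>m$.* Here we discard $\Phi$ and use the fact that the $\ell^1$ norm is submultiplicative under convolution.

With high probability $W$ has maximum degree at most $2d$. Greedy coloring, followed by subdivision, then partitions $[n]$ into $r_0=\lceil5d\rceil$ independent sets $I_g$, possibly empty, each of size at most $1/\rho$. Put $N_1=\lfloor N/r_0\rfloor$ and
$$\omega(J)=\Big\|\mu^{N_1-|J|}\prod_{j\in J}(\delta_{W_j}-\mu)\Big\|_1,\qquad Z=\sum_{J\text{ independent},\ |J|\le1/\rho}e^{|J|}\omega(J).$$
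The summand of $\nu_{|J|}$ indexed by $J$ has norm at most $\prod_g\omega(J\cap I_g)$. Therefore $\sum_{k>m}\|\nu_k\|_1\le e^{-m}Z^{r_0}$.

Fix $J$ with $|J|\le1/\rho$. On the event that $J$ is independent, its rows have density at most $(1-\rho)^{-|J|^2}\le C^{|J|}$ with respect to $\mu^{\otimes|J|}$. Apply Lemma 4 to the identity map, with $b=1$, $N_*=N_1$ and $H=n^2\log N$. This gives
$$\mathbb E\{\omega(J);\,J\text{ independent}\}\le(C\varepsilon)^{|J|},\qquad\varepsilon=(n^2d\log N/N)^{1/2}.$$
Hence $\mathbb EZ\le e^{Cn\varepsilon}$. By Markov's inequality, with high probability
$$\sum_{k>m}\|\nu_k\|_1\le\exp\{-m+Cd(\log d+n\varepsilon)\}.$$
By (3.1), $d\log d=o(m)$ and $dn\varepsilon/m\le C\sqrt{\log N/d}\to0$. The bound tends to zero, and Theorem 2 follows. ∎

## Appendix C. Proofs of the selection results

### C.1 Proof of Theorem 1

We encode the clustering rule, prove a central limit theorem that is uniform over the possible rules, and then bound the likelihood. Write $\bar a=(a-\rho\mathbf 1)/\sqrt{\rho(1-\rho)}$, and set $\operatorname{sgn}0=1$.

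*Step 1: Encoding.* Let $\mathcal A$ be the set of rows with at most $2d$ ones. Then $\log|\mathcal A|\le Cd\log n$ and $\mu(\mathcal A^c)\le N^{-10}$. We may assume that all rows of $Y$ lie in $\mathcal A$.

Let $\mathcal F$ be the family of all functions $a\mapsto\operatorname{sgn}(\theta_0+\theta_1a^\top v_1+\theta_2a^\top v_2)$ on $\mathcal A$, extended by zero. Half-planes form a VC class. So $\log|\mathcal F|\le Cd\log n$, and the $L^2(\mu)$ covering numbers of $\mathcal F$ are at most $(C/\epsilon)^C$.

By Kirchberger's theorem, two finite planar sets can be strictly separated by a line if this is possible for every four of their points. Each four-point condition is determined by the signs of boundedly many polynomials of bounded degree in $(v_1,v_2)$. By (F5), there are only $\exp\{O(nd\log N)\}$ possible families $\mathcal F$.

Let $v$ be the point nearest to $v_2$ in a minimal $N^{-2}$-net of the unit sphere. Theorem 2 applies to $\Phi(Q)=(\mathcal F,v)$.

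The labels of $\hat g_2$, coded as $\pm1$, are $x_i=\hat\phi(Y_i)$ for some $\hat\phi\in\mathcal F$. By Lemma 3 and the stability of optimal centers under Wasserstein convergence [21], the two centers approach $(c_1,\pm\sqrt{2/\pi})$. Under $\mu$, the first embedding coordinate has bounded second moment. The second is $v^\top\bar a+o(1)$ in $L^2(\mu)$, and it is asymptotically normal.

Put $\phi_0(a)=\operatorname{sgn}(v^\top\bar a)$. Together with Lemmas 1 and 2, this gives a sequence $\epsilon_N\to0$ with $\epsilon_N\ge1/n$ such that, with high probability,
$$\|v\|_\infty\le\epsilon_N\sqrt\rho,\qquad|\mathbf 1^\top v|\le\epsilon_N\sqrt n,\qquad\|\hat\phi-\phi_0\|_{L^2(\mu)}\le\epsilon_N.\tag{C.1}$$

Define $w(\phi)=\mathbb E_\mu\{\phi(a)\bar a\}$, let $\tilde w(\phi)$ be its projection onto $\mathbf 1^\perp$, and put
$$\tau(\phi)=\sum_j\tilde w_j(\phi)\,\phi(W_j).$$
Steps 2 and 3 concern functions of $(\Phi(Q),W)$ only. By Theorem 2, we may fix $(\mathcal F,v)$ satisfying the first two bounds of (C.1), and give $W$ its unconditional law.

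*Step 2: Equicontinuity.* We have $\mathbb E\phi(W_j)=\mathbb E_\mu\phi-\sqrt{\rho/(1-\rho)}\,w_j(\phi)$, so $\mathbb E\tau(\phi)=O(\sqrt\rho)$. Also $|w_j(\phi)|\le2\sqrt\rho$, and Bessel's inequality gives $\|w(\phi)-w(\phi')\|\le\|\phi-\phi'\|_{L^2(\mu)}$.

The summands of $\tau(\phi)-\tau(\phi')$ are thus $O(\sqrt\rho)$, and their variances sum to at most $C\|\phi-\phi'\|^2_{L^2(\mu)}$. Apply the Bernstein bound of (F4) along dyadic nets from scale $\epsilon_N$ to scale $1/n$, and then take a union bound over $\mathcal F$. This yields
$$\mathbb E\sup_{\phi\in\mathcal F,\ \|\phi-\phi_0\|\le\epsilon_N}|\tau(\phi)-\tau(\phi_0)|\le C\epsilon_N\sqrt{\log(1/\epsilon_N)}+C\sqrt\rho\,d\log^2n\to0,\tag{C.2}$$
since $d^5\le n$. Similarly, (F4) and a union bound give $\max_{\phi\in\mathcal F}|n^{-1}\sum_j\phi(W_j)-\mathbb E_\mu\phi|=o_P(1)$.

*Step 3: A central limit theorem.* Let $G\sim\mathcal N(0,1)$, and let $f$, $f'$ and $f''$ be bounded. Put
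$$\zeta_j=v^\top\bar W_j,\qquad f_j=f(\zeta_j)-\mathbb Ef(\zeta_j),\qquad F=\sum_jv_jf_j .$$
Each $\zeta_j$ is asymptotically $\mathcal N(0,1)$, and changing one edge changes it by $O(\epsilon_N)$.

Let $\mathbb E_j$ average over the edges at $j$. Any function of one Bernoulli variable is affine, so
$$F-\mathbb E_jF=v_jf_j+\sum_{l\ne j}v_l\gamma_{jl}\bar W_{jl},$$
where $\gamma_{jl}$ does not depend on $W_j$ and $\gamma_{jl}=v_j\{f'(\zeta_l)+o(1)\}$. In the same way, $\mathbb Ef_j\bar W_{jl}=v_l\{\mathbb Ef'(G)+o(1)\}$.

By (F4), $\sum_lv_l^2f'(\zeta_l)\to\mathbb Ef'(G)$ in $L^2$. Hence $\mathbb E(F-\mathbb E_jF)^2\le Cv_j^2$, and uniformly in $j$,
$$\mathbb E_j\{f_j(F-\mathbb E_jF)\}=v_j\{\sigma_f^2+o_{L^1}(1)\},\qquad\sigma_f^2=\operatorname{Var}f(G)+\{\mathbb Ef'(G)\}^2 .$$
We now follow Stein's method. Since $f_j$ is independent of $\mathbb E_jF$, and $\sum_j|v_j|^3\to0$, Taylor expansion gives
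$$\mathbb EFe^{\mathrm itF}=\sum_jv_j\,\mathbb Ef_j\big(e^{\mathrm itF}-e^{\mathrm it\mathbb E_jF}\big)=\mathrm it\sigma_f^2\,\mathbb Ee^{\mathrm itF}+o(1),$$
locally uniformly in $t$. Therefore $F$ converges in law to $\mathcal N(0,\sigma_f^2)$.

The same affine expansion shows that $w(f(v^\top\bar a))-\mathbb Ef'(G)\,v\to0$. Now let $f\to\operatorname{sgn}$ in Gaussian $L^2$, so that $\mathbb Ef'(G)=\mathbb EGf(G)\to\sqrt{2/\pi}$. Bessel's inequality and (C.1) give $\tilde w(\phi_0)-\sqrt{2/\pi}\,v\to0$. By (F4), the variance of $\tau(\phi_0)-\sqrt{2/\pi}\,F$ can be made arbitrarily small. Combining this with (C.1) and (C.2), we obtain
$$\tau(\hat\phi)\ \Rightarrow\ \mathcal N\Big(0,\ \frac2\pi\Big(1+\frac2\pi\Big)\Big),\qquad\bar x:=\frac1n\sum_{j\in\mathcal S}x_j=o_P(1).\tag{C.3}$$

*Step 4: The likelihood.* Let $\hat\rho$ be the edge density on $E$. Put $h_{ij}=(x_i-\bar x)(x_j-\bar x)$ and $\Psi=\sum_E(A_{ij}-\hat\rho)h_{ij}$. The pairs inside $\mathcal S$ contribute $O_P(nd)=o_P(N\sqrt\rho)$ to $\Psi$. The others contribute
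$$\sum_{i\notin\mathcal S}\mathbf 1_{\mathcal A}(Y_i)\{\hat\phi(Y_i)-\bar x\}\,Y_i^\top(x_{\mathcal S}-\bar x\mathbf 1).$$
For fixed $\phi$ and $x_{\mathcal S}$, these summands are i.i.d. and bounded by $8d$. Their mean is $\sqrt{\rho(1-\rho)}\,\tilde w(\phi)^\top x_{\mathcal S}+O(N^{-9})$.

There are $\exp\{O(nd\log N)\}$ choices of $(\phi,x_{\mathcal S})$. So Hoeffding's inequality bounds the deviation of the sum uniformly by $Cd\sqrt{Nnd\log N}=o(N\sqrt\rho)$. Thus $\Psi=N\sqrt\rho\,\{\tau(\hat\phi)+o_P(1)\}$.

Evaluate the likelihood of $\hat g_2$ at the edge probabilities $\hat\rho(1+th_{ij})$, where $t=\Psi/(\rho M)=o_P(1)$. These are a symmetric function of the two labels, and $h_{ij}^2=1+o_P(1)$. Taylor expansion gives
$$\hat L_2-\hat L_1\ge\frac{t\Psi}{1-\hat\rho}-\{1+o_P(1)\}\frac{t^2\rho M}2=\frac Nn\Big\{\frac{\tau(\hat\phi)^2}2+o_P(1)\Big\}.$$
With (C.3), this is the stated bound. Finally, the normal law has no atom at zero, and $\mathrm{pen}(2)=O(n)=o(N/n)$. ∎

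### C.2 Proof of Theorem 3 and Corollary 1

*Step 1: The limiting $K$-means problem.* Let $K>K_0$, and fix a law in $\mathcal M$. Call a partition *pure* if each cluster lies within one community. We show that no pure partition is optimal.

Suppose that one is, with $k_a$ centers for community $a$. Choose any optimal $k_a$-point sets $C_a$ for the laws $\mathcal N(0,\Sigma_a)$. No point can prefer a center of another community. Hence
$$\operatorname{dist}^2(z,C_a)\le\|c_a-c_b\|^2+\operatorname{dist}^2(z,C_b)\qquad\text{for all }z,a,b .$$
Letting $z\to\infty$ along rays shows that the $C_a$ have the same support function, and so the same convex hull. This hull contains $0$, because optimal centers are the centroids of their cells. Let $\mathcal V$ be its linear span.

Some $k_a$ is at least $2$, so all of them are. Since $K_0\ge2$, it follows that
$$1\le\dim\mathcal V\le k_1-1\le K-2K_0+1<K-K_0 .$$

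Write the noise in community $a$ as $\Sigma_a^{1/2}G$ with $G$ standard normal, and put $\Gamma_a=\operatorname{Cov}\mathbb E(G\mid\text{cell})$. The cost is $\operatorname{tr}\Sigma_a-\operatorname{tr}(\Sigma_a\Gamma_a)$. Rotating the partition of $G$ shows that $\operatorname{tr}(\Sigma_aO\Gamma_aO^\top)$ is maximal over orthogonal $O$ at $O=I$. Therefore $\Gamma_a$ commutes with $\Sigma_a$, and its range is $\mathcal V$.

Exchanging common eigenvectors gives $u^\top\Sigma_au\ge u'^\top\Sigma_au'$ for all unit vectors $u\in\mathcal V$ and $u'\perp\mathcal V$. Since $\sum\alpha_a\Sigma_a=I$, these are all equalities, and each $\Sigma_a$ is scalar. We can then rotate $C_1$ out of $\mathcal V$ while keeping it optimal. This contradicts the equality of the hulls.

*Step 2: Mixing.* For $K<K_0$, the mixing claim follows from the pigeonhole principle. For $K>K_0$, suppose that it fails for every $c$. By Lemma 3 and compactness, there is then a sequence of embeddings converging to a law in $\mathcal M$, whose optimal partitions become pure after $o(N)$ points are deleted. Such a deletion preserves Wasserstein convergence. The optimal cost and the optimal pure cost are continuous for this convergence. They would therefore be equal in the limit, contradicting Step 1.

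*Step 3: The likelihood.* For fixed $g$, let $\bar B$ be the matrix of cell averages of $P$ over $E$, and let $\mathrm{kl}$ be the Bernoulli divergence. By Chernoff's bound, each cell contributes more than $t$ to $L(g)-L(g,\bar B)$ with probability at most $2e^{-t}$. Also, $L(g,\bar B)-L^*$ is a sum of $M$ independent bounded terms of variance $O(\rho)$. A union bound over the $K^N$ labelings gives, uniformly in $g$,
$$L(g)-L^*=-\sum_E\mathrm{kl}(P_{ij},\bar B_{g_ig_j})+O_P\big(N+\sqrt{N\rho M}\big).$$
The error is $o_P(\rho M)$, and $\mathrm{kl}(x,y)\asymp(x-y)^2/\rho$ in the relevant range. By Lemma 3, $\hat L_{K_0}=L^*+o_P(\rho M)$.

Suppose that a cluster contains $cN$ nodes from each of the communities $a$ and $b$. Choose $e$ with $\tilde B_{ae}\ne\tilde B_{be}$, and a cluster containing $\Omega(n)$ sampled nodes of community $e$. The corresponding cell contributes $\Omega(\rho M)$ to the sum. This proves Theorem 3, and Corollary 1 for $K_0\ge2$.

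If $K_0=1$, then $L(g,\bar B)=L^*\le\hat L_1$. So $\hat L_K-\hat L_1=O_P(N)$, which completes the corollary. ∎

### C.3 Proof of Proposition 1

Split the $n_1$ sampled nodes of community 1 into two fixed halves, whose sizes differ by at most one. Give the other sampled nodes their true labels. Since $\beta<1/2$ and $d/\log N\to\infty$, with high probability every unsampled node votes for a label of its own community.

Use edge probability $\rho(1+t)$ within each of the two new clusters and $\rho(1-t)$ between them, where $t=\{2/(\pi n_1\rho)\}^{1/2}$. Keep the other probabilities at their true values.

For an unsampled node $i$ of community 1, let $d_i$ and $\Delta_i$ be the sum and the difference of its numbers of neighbors in the two halves. Its contribution to $L(g,B)-L^*$ is
$$t|\Delta_i|-t^2d_i/2+O\{t^3d_i+t\rho(|\Delta_i|+1)+nt^2\rho^2\}.$$
These contributions are i.i.d. with bounded variance. By the central limit theorem, their mean tends to $2/\pi-1/\pi=1/\pi$. There are $(1+o(1))N/K_0$ of them, while the pairs inside $\mathcal S$ contribute $O_P(t^2n^2\rho)=O_P(n)$. ∎
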